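\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\NE}{\mathrm{NE}}

\title{Guaranteeing User Engagement in Social Networks: Which Cores Participate under Log-Linear Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the network participation game of Luqman and Jaleel, a participant earns a reward $\alpha$ if at least $k$ neighbors participate, and otherwise pays for the shortfall. Every Nash equilibrium lies inside the $k$-core, but Log-Linear Learning can select the empty equilibrium even when the $k$-core is the whole network. We ask which cores are contained in every stochastically stable profile on every finite network. We prove that the $d$-core has this property if and only if $d\ge 2k-1$ and $\alpha>k^2/(d(d-k+1))$. The complete bipartite graph $K_{d,d}$ is a worst network. Generalized risk dominance requires the reward $k/d$, which is larger by the factor $(d-k+1)/k$. For fixed $k\le d\le 2k-2$, the worst-case reward grows linearly with the number of players, and we find the slope for regular networks. We also obtain exact worst-case thresholds when every player has a prescribed number of permanent anchors as neighbors, and for the resource-sharing game. Finally, for $d\ge 2k-1$ and $\alpha>k/d$, we bound the probability that a member of the $d$-core is absent at any fixed noise level, independently of the size of the network.
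\end{abstract}

\section{Introduction}

Who will eventually take part in an activity that is worthwhile only in company? In the threshold model \cite{granovetter}, a person participates when at least $k$ friends do. The largest set of people who can sustain participation is then the $k$-core, the largest induced subgraph of minimum degree at least $k$ (see \cite{bhawalkar} and \cite{langtry}). The $k$-core is easy to compute, but it only bounds participation from above, since it is also an equilibrium for nobody to participate.

Luqman and Jaleel \cite{lj} proposed to select among these equilibria by Log-Linear Learning (LLL). In their \emph{network participation game}, a participant with fewer than $k$ participating neighbors pays the shortfall divided by her degree. Once the threshold is met she earns a reward $\alpha$, and further neighbors add nothing. In their simulations on random graphs, the set of participants is usually close to the $k$-core. Their exact results for $k=2$, however, vary sharply with the network. Full participation needs a reward of $n/2$ on a ring of $n$ players, but only about $1/6$ on a large wheel.

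This contrast suggests a question. \emph{How deep in the core decomposition must a player lie to be sure to participate in the long run, whatever the size and shape of the network?} We call the $d$-core \emph{guaranteed} if, on every finite graph, every stochastically stable profile contains it. Our main result, Theorem~\ref{thm:main}, is that the $d$-core is guaranteed if and only if
\begin{equation}\label{eq:main}
d\ge 2k-1\quad\text{and}\quad \alpha>\frac{k^2}{d(d-k+1)}.
\end{equation}
For the reward $\alpha=1$ used in the random graph simulations of \cite{lj}, the long-run set of participants therefore lies between the $(2k-1)$-core and the $k$-core. No larger reward guarantees a lower core.

Standard methods do not give (\ref{eq:main}). The game generally has no exact potential, so the Gibbs formula of \cite{blume} is unavailable. The Radius--CoRadius criterion (\cite{ellison} and \cite{alos}) compares the cost of one escape from full participation with the cost of rebuilding the whole network, and the latter can grow with $n$.

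The closest earlier work is P\k{e}ski's theory of asymmetric dynamics \cite{peski}, extended to other revision rules in \cite{newton} and \cite{nax}. Its payoff criterion for LLL is cardinal generalized risk dominance. On a graph of minimum degree $d$, full participation meets this criterion exactly when $d\ge 2k-1$ and $\alpha\ge k/d$. The sufficiency of (\ref{eq:main}) at $d=2k-1$ is thus essentially a consequence of that work. For every $d\ge 2k$ the threshold in (\ref{eq:main}) is smaller, and it decays as $d^{-2}$ instead of $d^{-1}$. Comparison with a potential game, as in \cite{okada}, also cannot go below $k/d$ (Section~\ref{sec:which}).

Our main tool is a construction that mirrors a cascade of withdrawals by a cascade of arrivals. Each mistaken withdrawal costs $\alpha$. Mirroring it directly would cost up to $k/d$. We instead let the players who \emph{followed} the mistakes join first, and spread their costs over the players who made the mistakes. This lowers the cost per mistake to $k^2/(d(d-k+1))$. The comparison fails for single revisions but holds for entire transitions between equilibria, and we apply P\k{e}ski's principle at that level.

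Our second contribution concerns the options of a system designer. For $k\le d\le 2k-2$, we show that the reward needed for the $d$-core on all $n$-player networks is of order $n$, and we find its slope on regular networks (Theorem~\ref{thm:low}). We then show that a permanent anchor counts as exactly two ordinary neighbors in the degree condition (Theorem~\ref{thm:anchor}). Under the stronger assumption $\alpha>k/d$, the guarantee extends to fixed noise, uniformly over networks (Theorem~\ref{thm:noise}). In the resource-sharing game of \cite{lj}, a redundant supply of resources yields a guarantee only if each player lacks a single resource (Theorem~\ref{thm:share}).

Section~\ref{sec:setup} collects the background on learning, and Section~\ref{sec:games} defines the games. Section~\ref{sec:ss} determines the guaranteed cores. Section~\ref{sec:design} treats the design questions, and Section~\ref{sec:concl} concludes.

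\section{Setup}\label{sec:setup}

The players are the vertices of a finite simple graph with vertex set $V$, and $n=|V|$. The neighborhood of $i$ is $N_i$, and $N[i]=N_i\cup\{i\}$. We identify an action profile with its set $X\subseteq V$ of participants and call the other players \emph{absent}. We write $n_i(X)=|N_i\cap X|$, and $e(X)$ for the number of edges inside $X$.

An absent player has utility $0$. The utility of participating is $U_i(X)$, which depends only on $X\setminus\{i\}$. Under LLL with noise $T>0$, a uniformly random player $i$ revises at each step and chooses to be absent with probability $f(U_i(X))$, where
\[
f(u)=\frac{1}{1+e^{u/T}}.
\]
This chain is irreducible and aperiodic, but need not be reversible. Let $\mu_T$ be its stationary distribution. A profile $X$ is \emph{stochastically stable} if $\lim_{T\to0}\mu_T(X)>0$. Constants implicit in estimates as $T\to0$ may depend on the game.

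The \emph{resistance} of a step from $X$ is $\max\{0,-U_i(X)\}$ if $i$ joins, and $\max\{0,U_i(X)\}$ if $i$ leaves. A step of zero resistance is \emph{free}. Let $R(X,Y)$ be the least total resistance of a path from $X$ to $Y$, and let $\NE$ be the set of pure Nash equilibria. For a cost function $c$ on $\NE\times\NE$, let $\gamma_c(X)$ be the least cost of a spanning tree on $\NE$ with all edges directed toward $X$.

Call a game \emph{monotone} if every $U_i(X)$ is nonzero and nondecreasing in $X$. In such a game all equilibria are strict. Moreover, every profile has a free path to an equilibrium: make free arrivals for as long as possible, and then free departures for as long as possible. The equilibria are therefore the recurrent classes of the noiseless chain. The resistance tree theorem (\cite[Appendix]{young}; see also \cite[Ch.~6]{fw}) states that only equilibria can be stochastically stable, and that
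\begin{equation}\label{eq:tree}
\mu_T(X)=\Theta\big(e^{-(\gamma_R(X)-\min\gamma_R)/T}\big),\quad X\in\NE.
\end{equation}

We use the following form of the Radius--CoRadius criterion. An equilibrium $X^*$ of a monotone game is the only stochastically stable profile if
\begin{equation}\label{eq:rcr}
R(X^*,Y)>R(X,X^*)\quad\forall\, X,Y\in\NE\setminus\{X^*\}.
\end{equation}
Indeed, in a tree rooted at $X$, we can delete the edge leaving $X^*$ and add the edge from $X$ to $X^*$ to obtain a cheaper tree rooted at $X^*$.

We also need the standard monotone coupling \cite{liggett}.

\begin{prop}\label{prop:compare}
Consider a game with utilities $U_i$ on $V$ and a game with utilities $U_i'$ on a nonempty set $C\subseteq V$. Suppose that $U_i(X)\ge U_i'(Z)$ whenever $i\in C$ and $Z\subseteq X\cap C$. Then their stationary distributions satisfy
\[
\mu_T(\{X: C\subseteq X\})\ge \mu_T'(C).
\]
\end{prop}
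\begin{IEEEproof}
Start both chains from the empty profile. At each step use the same revising player and the same uniform random variable, and let the second chain wait if that player is outside $C$. Waiting does not change its stationary distribution. Since $f$ is decreasing, the second profile always remains a subset of the first. Now let time tend to infinity.
\end{IEEEproof}

\section{Participation and Sharing Games}\label{sec:games}

\subsection{Network Participation Game}

Fix an integer $k\ge1$ and a reward $\alpha>0$. The participation game of \cite{lj} has utilities
\begin{equation}\label{eq:npg}
U_i(X)=\begin{cases}
(n_i(X)-k)/|N_i|, & n_i(X)<k,\\
\alpha, & n_i(X)\ge k.
\end{cases}
\end{equation}
We assume that no player is isolated, so that (\ref{eq:npg}) is defined.

The \emph{uniform game} with parameters $(k,D)$ is obtained by replacing every denominator $|N_i|$ by a constant $D>0$. It coincides with (\ref{eq:npg}) on a $D$-regular graph. Both games are monotone. In both, $X$ is an equilibrium exactly when $n_i(X)\ge k$ for $i\in X$ and $n_i(X)<k$ for $i\notin X$.

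\subsection{Network Resource Sharing Game}

There are $r$ resources and each player holds $s$ of them, where $1\le s<r$. Let $L_i(X)$ be the set of resources held by $i$ or by her neighbors in $X$. The sharing game of \cite{lj} is the monotone game with
\begin{equation}\label{eq:nsg}
U_i(X)=\begin{cases}
(|L_i(X)|-r)/|L_i(V)|, & |L_i(X)|<r,\\
\alpha, & |L_i(X)|=r.
\end{cases}
\end{equation}

\subsection{Analysis}

For $d\ge k$ we write
\[
\ell=d-k+1.
\]
On a graph of minimum degree at least $d$, a player with fewer than $k$ participating neighbors has at least $\ell$ absent neighbors. The condition $d\ge 2k-1$ is equivalent to $\ell\ge k$.

\begin{prop}\label{prop:bounds}
Consider the uniform game on a graph of minimum degree at least $d\ge k$.
\begin{enumerate}
\item $R(V,X)\ge \ell\alpha$ for every equilibrium $X\ne V$.
\item Given a path from $\emptyset$, list the players in the order in which they first join. For every initial segment $S$ of this list, the path has resistance at least $(k|S|-e(S))/D$.
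\end{enumerate}
\end{prop}
\begin{IEEEproof}
1) At least $\ell$ players are absent in $X$. Hence, for each $j=0,\dots,\ell-1$, any path from $V$ to $X$ has a step that raises the number of absent players from $j$ to $j+1$. The player who leaves has at least $d-j\ge k$ participating neighbors, so this step costs $\alpha$.

2) If $i$ has $b_i$ neighbors earlier in the list, her first arrival costs at least $(k-b_i)/D$. Finally, $\sum_{i\in S}b_i=e(S)$.
\end{IEEEproof}

\section{Stochastic Stability Analysis of the Cores}\label{sec:ss}

We first prove that full participation is selected in the uniform game when the minimum degree and the reward are large enough. We then analyze two networks which show that neither condition can be weakened.

\subsection{Mirroring a Cascade of Withdrawals}

Suppose that two equilibria together cover all players, and that the first one changes. The next result bounds the cost of enlarging the second so that they again cover all players.

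\begin{prop}\label{prop:mirror}
Consider the uniform game on a graph of minimum degree at least $d\ge 2k-1$. Let $X,X',Y\in\NE$ satisfy $X\cup Y=V$. Then there is $Y'\in\NE$ with $Y\subseteq Y'$, $X'\cup Y'=V$, and
\[
R(Y,Y')\le \frac{k^2}{D\ell\alpha}\,R(X,X').
\]
\end{prop}
\begin{IEEEproof}
Fix a path of least resistance from $X$ to $X'$. Players may leave and join several times along it. Let $M$ be the set of players who at some point leave at resistance $\alpha$. Then
\begin{equation}\label{eq:M}
|M|\le R(X,X')/\alpha .
\end{equation}

\emph{Step 1: ordering the players.} Let $v_1,\dots,v_p$ be the players of $X\setminus M$ who leave at some point, in the order of their first departures. Let $v_{p+1},\dots,v_q$ be the players of $M\setminus X'$, in any order. Since $V\setminus X\subseteq Y$,
\begin{equation}\label{eq:cover}
V\setminus X'\subseteq Y\cup\{v_1,\dots,v_q\}.
\end{equation}
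We claim that, for every $t$,
\begin{equation}\label{eq:back}
n_{v_t}\big(Y\cup M\cup\{v_1,\dots,v_{t-1}\}\big)\ge\ell .
\end{equation}
If $t\le p$, the first departure of $v_t$ is free, so she has at least $\ell$ absent neighbors at that moment. Each of them lies outside $X$, belongs to $M$, or is an earlier member of the list. If $t>p$, then $v_t$ is absent in the equilibrium $X'$, so she has at least $\ell$ neighbors in $V\setminus X'$. By (\ref{eq:cover}), these lie in $Y\cup M\cup\{v_1,\dots,v_p\}$. This proves (\ref{eq:back}).

\emph{Step 2: the mirrored path.} Put $Y_0=Y$, and process $t=1,\dots,q$ in order. If $v_t\in Y_{t-1}$, put $Y_t=Y_{t-1}$. Otherwise call $t$ \emph{paid}, let $v_t$ join, make free arrivals for as long as possible, and call the result $Y_t$. Then $Y_t\supseteq Y\cup\{v_1,\dots,v_t\}$ and
\begin{equation}\label{eq:closed}
n_i(Y_t)<k\quad\text{for all } i\notin Y_t .
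\end{equation}
For $t=0$, (\ref{eq:closed}) holds because $Y$ is an equilibrium.

\emph{Step 3: its resistance.} For a paid index $t$, put
\[
j_t=n_{v_t}(Y_{t-1}),\qquad m_t=n_{v_t}(M\setminus Y_{t-1}).
\]
The arrival of $v_t$ costs $(k-j_t)/D$. By (\ref{eq:back}), $j_t+m_t\ge\ell$. Since $k\le\ell$,
\[
k-j_t\le \frac{k}{\ell}(\ell-j_t)\le\frac{k}{\ell}\,m_t .
\]
Each player of $M$ is counted in at most $k$ of the numbers $m_t$. Indeed, after being counted $k$ times she has $k$ participating neighbors, and then she participates by (\ref{eq:closed}). Thus $\sum_t m_t\le k|M|$, where the sum is over paid indices, and
\begin{equation}\label{eq:cost}
R(Y,Y_q)\le \frac{k^2|M|}{D\ell}.
\end{equation}

\emph{Step 4: reaching an equilibrium.} By (\ref{eq:cover}), $Y_q$ contains $Z=Y\cup(V\setminus X')$. A member of $Y$ has at least $k$ neighbors in $Y$. A member of $V\setminus X'$ has at least $\ell\ge k$ neighbors in $V\setminus X'$. Consequently, no member of $Z$ can leave for free while all of $Z$ participates. Follow a free path from $Y_q$ to an equilibrium $Y'$. Then $Z\subseteq Y'$, and (\ref{eq:M}) and (\ref{eq:cost}) give the required bound.
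\end{IEEEproof}

\subsection{From Mirrored Paths to Stochastic Stability}

The next statement is P\k{e}ski's asymmetry principle \cite{peski}, formulated on the set of equilibria. We include a coupling proof of the version that we need.

\begin{prop}\label{prop:asym}
Suppose that $V\in\NE$, and let $c:\NE\times\NE\to[0,\infty)$ vanish on the diagonal. Suppose that for all $X,X',Y\in\NE$ with $X\cup Y=V$ there is $Y'\in\NE$ such that
\[
Y\subseteq Y',\quad X'\cup Y'=V,\quad c(Y,Y')\le c(X,X').
\]
Then $\gamma_c(V)=\min\gamma_c$.
\end{prop}
\begin{IEEEproof}
Fix a choice $Y'=\psi(X,X',Y)$. Let $\Omega$ be the set of tuples $(X_0,\dots,X_n)$ of equilibria with $X_a\cup X_b=V$ for all $a\ne b$. It contains $(V,\dots,V)$. The $n+1$ complements in a tuple are pairwise disjoint, so at least one coordinate equals $V$.

For $0<\varepsilon<1$, define a continuous-time chain on $\Omega$ as follows. For every index $a$ and equilibrium $X'\ne X_a$, at rate $\varepsilon^{c(X_a,X')}$, replace $X_a$ by $X'$ and every other $X_b$ by $\psi(X_a,X',X_b)$. The new tuple lies in $\Omega$: pairs involving $a$ cover $V$ by the choice of $\psi$, and the other coordinates only grow. Let $\pi$ be a stationary distribution, with marginals $\pi_b$. Then
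\begin{equation}\label{eq:pigeon}
\textstyle\sum_{b=0}^n\pi_b(V)\ge1.
\end{equation}

In any tuple with $X_b=Y$, the total rate at which coordinate $b$ jumps to a given $Y'\ne Y$ lies between $\varepsilon^{c(Y,Y')}$ and $(1+n|\NE|)\varepsilon^{c(Y,Y')}$. Its own move gives the lower bound. Each of the at most $n|\NE|$ other moves contributes at most $\varepsilon^{c(Y,Y')}$, by the hypothesis on $c$.

Let $Q_b(Y,Y')$ be the average of this rate under $\pi$ conditioned on $X_b=Y$. If $\pi_b(Y)=0$, set it equal to $\varepsilon^{c(Y,Y')}$. Summing the balance equations of $\pi$ over the other coordinates shows that $\pi_b$ is stationary for the irreducible rates $Q_b$. By the Markov chain tree theorem \cite[Ch.~6]{fw}, $\pi_b(Y)$ is proportional to the sum, over trees rooted at $Y$, of the products of their rates. Hence
\[
\pi_b(V)\le K\varepsilon^{\gamma_c(V)-\min\gamma_c}
\]
with $K$ independent of $\varepsilon$. Letting $\varepsilon\to0$ in (\ref{eq:pigeon}) shows that the exponent is zero.
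\end{IEEEproof}

\begin{prop}\label{prop:gap}
Consider the uniform game on a graph of minimum degree at least $d\ge2k-1$. If $\delta=\ell\alpha-k^2/D$ is positive, then
\[
1-\mu_T(V)=O\big(e^{-\min\{\alpha,\delta\}/T}\big).
\]
\end{prop}
\begin{IEEEproof}
Put $\theta=k^2/(D\ell\alpha)<1$, so that $\delta=(1-\theta)\ell\alpha$. Define $c(V,X)=R(V,X)-\delta$ for $X\ne V$, and $c=R$ on all other pairs of equilibria. Prop.~\ref{prop:bounds} gives $\theta R\le c\le R$. The equilibrium $Y'$ of Prop.~\ref{prop:mirror} therefore satisfies
\[
c(Y,Y')\le R(Y,Y')\le\theta R(X,X')\le c(X,X').
\]
By Prop.~\ref{prop:asym}, $V$ minimizes $\gamma_c$. A tree rooted at $V$ has no edge leaving $V$, and every other tree has exactly one. Thus $\gamma_R(X)\ge\gamma_R(V)+\delta$ for every equilibrium $X\ne V$. By (\ref{eq:tree}), these equilibria have total mass $O(e^{-\delta/T})$.

It remains to bound the mass outside $\NE$. Each free step has probability at least $1/(2n)$, so the expected time to reach $\NE$ from any profile is at most a constant $K$ independent of $T$. Decomposing the stationary chain at its last visit to $\NE$, the mass outside $\NE$ is at most $K$ times the stationary flow out of $\NE$. The chain leaves $V$ with probability $f(\alpha)\le e^{-\alpha/T}$, so this flow is at most $e^{-\alpha/T}+O(e^{-\delta/T})$.
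\end{IEEEproof}

\subsection{Worst-Case Networks}

\subsubsection{Complete Bipartite Network}
On this network, the estimate in Prop.~\ref{prop:mirror} is attained.

\begin{prop}\label{prop:bip}
For $d\ge k$, the uniform game on $K_{d,d}$ has $\NE=\{\emptyset,V\}$, with
\[
R(V,\emptyset)=\ell\alpha,\qquad R(\emptyset,V)=k^2/D.
\]
\end{prop}
\begin{IEEEproof}
Players on the same side have the same neighbors, so they act alike in equilibrium. One side participates exactly when the other does. This determines $\NE$.

Once $\ell$ players on one side leave, the other side leaves for free, and then so does everyone else. Prop.~\ref{prop:bounds} shows that the resulting cost $\ell\alpha$ is optimal.

Similarly, $k$ players on one side can join at total cost $k^2/D$, after which everyone joins for free. For the lower bound, apply Prop.~\ref{prop:bounds} to an initial segment $S$ with exactly $k$ players on one side. If it has $y$ players on the other side, then $k|S|-e(S)=k(k+y)-ky=k^2$.
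\end{IEEEproof}

\subsubsection{Thick Ring Network}
When $d\le 2k-2$, absence can spread by contagion, as in \cite{morris}. We choose a network that also has no intermediate equilibria.

\begin{prop}\label{prop:ring}
Let $k\le d\le2k-2$, and let $n\ge2(d+1)$ be a multiple of $d+1$. There is a $d$-regular graph on $n$ players whose uniform game has $\NE=\{\emptyset,V\}$, with
\[
R(V,\emptyset)=\ell\alpha,\qquad R(\emptyset,V)\ge\frac{(2k-d)n}{2D}.
\]
\end{prop}
\begin{IEEEproof}
Put $b=\lfloor d/2\rfloor$. The assumption on $d$ gives $\ell\le b$. Take $V=\mathbb Z_n$ and join $i$ to $i\pm1,\dots,i\pm b$. Divide the ring into blocks of $d+1$ consecutive players. If $d=2b+1$ is odd, also join each of the first $b+1$ players $i$ of a block to $i+b+1$. The resulting graph is $d$-regular.

For even $d$, $N[i]$ is the interval $[i-b,i+b]$. For odd $d$, it is $[i-b,i+b+1]$ in the first half of a block and $[i-b-1,i+b]$ in the second half. In either case, the closed neighborhoods of consecutive players in one block differ by a shift of at most one position.

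Fix an equilibrium, and let $w_i$ count the absent players in $N[i]$. An absent player has $w_i\ge\ell+1$, and a participant has $w_i\le\ell-1$. Within a block $|w_i-w_{i+1}|\le1$, so all its players act alike. If a block is absent, the first player of the next block has at least $b\ge\ell$ absent neighbors, and that block is absent too. Hence $\NE=\{\emptyset,V\}$.

After $\ell$ consecutive players leave $V$, the others can leave for free in cyclic order. The two lower bounds follow from Prop.~\ref{prop:bounds}, with $S=V$ and $e(V)=dn/2$ in its second part.
\end{IEEEproof}

\subsection{The Guaranteed Cores}\label{sec:which}

\begin{definition}
For given $k$ and $\alpha$, the $d$-core is \emph{guaranteed} if, on every finite graph, it is contained in every stochastically stable profile of the game (\ref{eq:npg}).
\end{definition}

\begin{thm}\label{thm:main}
Let $k,d\ge1$ be integers and $\alpha>0$. The $d$-core is guaranteed if and only if
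\[
d\ge2k-1\quad\text{and}\quad\alpha>\frac{k^2}{d(d-k+1)}.
\]
When these conditions hold, put
\[
\eta=\min\{\alpha,\ (d-k+1)\alpha-k^2/d\}.
\]
On every fixed graph, the stationary probability that some member of the $d$-core is absent is $O(e^{-\eta/T})$ as $T\to0$. On $K_{d,d}$ it is $\Theta(e^{-\eta/T})$.
\end{thm}
\begin{IEEEproof}
Suppose that the conditions hold, and let $C$ be the $d$-core, which we may assume is nonempty. Its members have $|N_i|\ge d$. Hence Prop.~\ref{prop:compare} applies, with the uniform game $(k,d)$ on the subgraph induced by $C$ as the second game. Prop.~\ref{prop:gap} now gives the upper bound, and with it the guarantee.

On $K_{d,d}$, Prop.~\ref{prop:bip} and (\ref{eq:tree}) give $\mu_T(\emptyset)=\Theta(e^{-(\ell\alpha-k^2/d)/T})$. Stationarity also gives $1-\mu_T(V)\ge f(\alpha)\mu_T(V)$. Together these prove the matching lower bound.

For necessity, we exhibit a $d$-regular graph on which $\emptyset$ is stochastically stable. If $d<k$, any such graph will do, since $\emptyset$ is its only equilibrium. If $k\le d\le2k-2$, take the graph of Prop.~\ref{prop:ring} with $n$ large enough that $R(\emptyset,V)>\ell\alpha$. If $d\ge2k-1$ and $\alpha\le k^2/(d\ell)$, take $K_{d,d}$, where $R(\emptyset,V)\ge R(V,\emptyset)$. In the last two cases $\emptyset$ minimizes $\gamma_R$, and (\ref{eq:tree}) applies.
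\end{IEEEproof}

For fixed $k$, the least guaranteed core index is thus asymptotic to $k/\sqrt{\alpha}$ as $\alpha\to0$. The condition $\alpha\ge k/d$ would give $k/\alpha$. Table~\ref{tab} compares the two conditions.

\begin{table}[t]
\caption{Reward thresholds for the $d$-core when $k=2$}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$d$ & 3 & 4 & 5 & 10 & 20\\ \hline
Risk dominance & $2/3$ & $1/2$ & $2/5$ & $1/5$ & $1/10$\\ \hline
Theorem~\ref{thm:main} & $2/3$ & $1/3$ & $1/5$ & $2/45$ & $1/95$\\ \hline
\end{tabular}
\end{table}

The earlier payoff criteria stop at $k/d$ for the following reasons. Cardinal generalized risk dominance asks that $U_i(X)+U_i(Y)\ge0$ whenever $X\cup Y=V$. For a player of degree $d$, the pair $(\emptyset,V)$ forces $\alpha\ge k/d$. For comparisons with potential games, take a bipartite $d$-regular graph and let one side join before the other. The utilities at arrival sum to $\frac n2(\alpha-k/d)$. If $\alpha<k/d$, every exact potential game with participation utilities at most (\ref{eq:npg}) therefore has lower potential at $V$ than at $\emptyset$.

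\section{Game Design to Guarantee User Engagement}\label{sec:design}

\subsection{Rewards for the Lower Cores}

A designer who knows the number of players can secure a core below level $2k-1$ by letting the reward grow with $n$.

\begin{thm}\label{thm:low}
Consider the game (\ref{eq:npg}) with $k\le d\le2k-2$, and put $\beta=(2k-d)/(2d\ell)$.
\begin{enumerate}
\item For every multiple $n\ge2(d+1)$ of $d+1$, there is a $d$-regular graph on $n$ players on which $\emptyset$ is the only stochastically stable profile whenever $\alpha<\beta n$.
\item On every $d$-regular graph with $n$ players, $V$ is the only stochastically stable profile whenever $\alpha>\beta n+(d-k)/d$.
\item On every graph with $n$ players, every stochastically stable profile contains the $d$-core whenever
\[
\alpha>\frac{k(k+1)\,n}{2d(d+1)\ell}.
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
1) Apply (\ref{eq:rcr}) to Prop.~\ref{prop:ring} with $D=d$.

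2) We compare with a potential game, following the approach of \cite{okada}. For $S\subseteq V$, define
\[
F(S)=\min\sum_{t=1}^{m}U_{v_t}(V\setminus\{v_1,\dots,v_t\}),
\]
where the minimum is over all orderings $v_1,\dots,v_m$ of $V\setminus S$. Appending $i$ to an optimal ordering for $S\cup\{i\}$ shows that
\[
U_i'(S):=F(S\setminus\{i\})-F(S\cup\{i\})\le U_i(S).
\]
The game $U'$ has exact potential $-F$, so its stationary distribution is proportional to $e^{-F/T}$ \cite{blume}. Since $U$ is monotone, Prop.~\ref{prop:compare} applies. As $F(V)=0$, it suffices to show that $F(S)>0$ for $S\ne V$.

Fix an ordering, and let $j_t$ be the number of neighbors of $v_t$ outside $\{v_1,\dots,v_t\}$. Let $q$ count the indices with $j_t\ge k$, which include every $t\le\min\{m,\ell\}$. If $m\le\ell$, the sum in the definition of $F$ is $m\alpha>0$. Otherwise $q\ge\ell$. The sum $\sum_tj_t$ counts the edges meeting $V\setminus S$, so it is at least $dm/2$. Hence
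\[
\sum_{t:\,j_t<k}(k-j_t)\le (k-d/2)n+q(d-k).
\]
The sum in the definition of $F$ is therefore at least
\[
q\Big(\alpha-\frac{d-k}{d}\Big)-\ell\beta n>0.
\]

3) By Prop.~\ref{prop:compare}, it suffices to treat the uniform game $(k,d)$ on a nonempty $d$-core $C$. We use a bound on partial incentives due to Cordasco et al.\ \cite[Thm.~5]{cordasco}, which can be seen as follows. In a random ordering of $C$, a player with $d_i$ neighbors in $C$ has a number $b_i$ of earlier neighbors that is uniform on $\{0,\dots,d_i\}$. Thus $\max\{0,k-b_i\}$ has mean $k(k+1)/(2(d_i+1))$. Fix an ordering whose total is at most the mean. Letting absent players join in this order gives, for every $X\subseteq C$,
\[
R(X,C)\le\frac{k(k+1)n}{2d(d+1)}<\ell\alpha .
\]
Prop.~\ref{prop:bounds} and (\ref{eq:rcr}) complete the proof.
\end{IEEEproof}

For $d=k\ge2$, all three thresholds equal $n/2$. The value found in \cite{lj} for the ring with $k=2$ is thus the worst case for the $k$-core over all networks.

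\subsection{Anchor Nodes}

Let $A\subseteq V$ be a set of \emph{permanent anchors}, as in \cite{bhawalkar}. They always participate and never revise. The remaining players follow LLL with the utilities (\ref{eq:npg}).

\begin{thm}\label{thm:anchor}
Let $d\ge1$ and $0\le h<k$ be integers. Suppose that every member of a set $C\subseteq V\setminus A$ has at least $d$ neighbors in $C$ and at least $h$ neighbors in $A$. Then every stochastically stable profile contains $C$, provided that
\[
d+2h\ge2k-1,\qquad \alpha>\frac{(k-h)^2}{(d+h)(d+h-k+1)}.
\]
If either inequality fails, the conclusion fails for some graph and some such sets $A$ and $C$.
\end{thm}
\begin{IEEEproof}
A member of $C$ has degree at least $d+h$ and needs at most $k-h$ participating neighbors in $C$. Prop.~\ref{prop:compare} therefore applies with the uniform game $(k-h,d+h)$ on $C$. The two inequalities are exactly the hypotheses of Prop.~\ref{prop:gap} for this game.

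Conversely, join $h$ anchors to every vertex of a $d$-regular graph on $C$. The members of $C$ then play exactly this uniform game. The three cases in the proof of necessity in Theorem~\ref{thm:main}, with threshold $k-h$ and $D=d+h$, give a graph on which the absence of all of $C$ is stochastically stable.
\end{IEEEproof}

The unconstrained real-time anchor rule of \cite{lj} works differently: it adds to the utility of participation a nonnegative payment determined by the current profile. Such payments preserve the hypothesis of Prop.~\ref{prop:compare}, so the sufficiency of (\ref{eq:main}) also holds under that rule.

\subsection{A Guarantee at Fixed Noise}

Stochastic stability concerns $T\to0$ on a fixed network. If $\alpha>k/d$, the coupling of many copies can be carried out at each revision. This gives a bound for every $T$ that does not depend on the network.

\begin{thm}\label{thm:noise}
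Let $d\ge2k-1$ and $\alpha>k/d$. Let $A$ be a possibly empty set of permanent anchors, and let $C\subseteq V\setminus A$ satisfy
\[
n_i(C)+2n_i(A)\ge d\quad\text{for all } i\in C.
\]
Then, for every $T>0$ and $i\in C$,
\[
\mu_T(\{X:i\notin X\})\le 2e^{-(\alpha-k/d)/T}.
\]
In particular, without anchors this holds for every member of the $d$-core.
\end{thm}
\begin{IEEEproof}
Put $m=1+\lfloor f(k/d)/f(\alpha)\rfloor$. We couple $m$ copies of LLL, started from full participation, so that each member of $C$ is absent in at most one copy. All copies use the same revising player $i$. If $i\notin C$, they update independently.

Suppose that $i\in C$, and put $h=n_i(A)$. The numbers of her participating neighbors in any two copies sum to at least $n_i(C)+2h\ge2k-1$. Her utility of participation is thus $\alpha$ in all copies but at most one. If there is an exceptional copy, then $h<k$. Since $|N_i|\ge d-h$, her utility there is at least
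\[
-\frac{k-h}{d-h}\ge-\frac kd .
\]
Her probabilities of choosing absence in the $m$ copies therefore sum to at most
\[
f(-k/d)+(m-1)f(\alpha)\le f(-k/d)+f(k/d)=1.
\]
We can realize these choices on disjoint events, which maintains the coupling.

Each copy has the law of LLL, so $i$ is absent with probability at most $1/m$ at every time, and hence under $\mu_T$. Finally,
\[
\frac1m\le\frac{f(\alpha)}{f(k/d)}=\frac{1+e^{k/(dT)}}{1+e^{\alpha/T}}\le2e^{-(\alpha-k/d)/T}.
\]
\end{IEEEproof}

\subsection{Network Resource Sharing}

A sharing network has \emph{redundancy $m$} if, for every player and every resource she lacks, at least $m$ of her neighbors hold that resource. This is the analogue of a lower bound on the degree.

\begin{thm}\label{thm:share}
Fix integers $1\le s<r$ and $m\ge1$. Full participation is the only stochastically stable profile of the game (\ref{eq:nsg}) on every network of redundancy $m$ if and only if $s=r-1$ and $\alpha>1/(rm)$.
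\end{thm}
\begin{IEEEproof}
Redundancy implies $|L_i(V)|=r$. Suppose first that $s=r-1$. A neighbor supplies the missing resource exactly when her resource set is different. After deleting edges between players with equal sets, we obtain the uniform game $(1,r)$ on a graph of minimum degree at least $m$. Prop.~\ref{prop:gap} gives sufficiency. Prop.~\ref{prop:bip}, with a different resource set on each side of $K_{m,m}$, gives necessity.

Now let $s\le r-2$. Arrange $q$ layers in a cycle, where $q$ is a multiple of $6$. Layer $t$ has $m$ players for each $s$-subset of
\[
\{t\bmod3\}\cup\{3,\dots,r-1\},
\]
so each layer has $B=m\binom{r-2}{s}$ players. Join any two players in the same layer or in consecutive layers. This network has redundancy $m$. A player in layer $t$ can obtain resource $(t+1)\bmod3$ only from layer $t+1$, and resource $(t-1)\bmod3$ only from layer $t-1$.

Every nonempty equilibrium $Y$ therefore meets every layer. Split the layers into $q/2$ consecutive pairs. On a path from $\emptyset$, the first arrival in each pair costs at least $1/r$, so $R(\emptyset,Y)\ge q/(2r)$. From any profile $X$, one layer can be emptied at cost at most $B\alpha$, after which the other layers leave for free in cyclic order. Thus $R(X,\emptyset)\le B\alpha$. For $q>2rB\alpha$, (\ref{eq:rcr}) shows that $\emptyset$ is the only stochastically stable profile.
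\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

We determined what membership in a core guarantees about long-run engagement under LLL.
\begin{itemize}
\item The $d$-core is guaranteed exactly when $d\ge2k-1$ and $\alpha>k^2/(d(d-k+1))$. In this range, $K_{d,d}$ has the worst exponential rate as the noise vanishes.
\item For $k\le d\le2k-2$, the worst-case reward is linear in the number of players. We found the slope for regular networks, and for all networks when $d=k$. The slope for general networks with $k<d\le2k-2$ remains open.
\item A permanent anchor counts as two neighbors in the degree condition. In the sharing game, no fixed redundancy and reward suffice if players lack two or more resources.
\item Our bound at fixed noise requires $\alpha>k/d$. For $d\ge2k$, we do not know whether a bound independent of the network holds down to the threshold of Theorem~\ref{thm:main}. All our results concern the stationary distribution and do not bound the time needed to approach it.
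\end{itemize}

\end{document}
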